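# Stochastic games of perfect information with grouped states realize every unique sink orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan and Syed showed that the improvement graph of a discounted zero-sum stochastic game of perfect information is a *full* hypercube, a unique sink orientation with ties allowed. We prove the converse when a coordinate may be represented by a block of states, each of which separately shows the prescribed preferences. In this sense the full hypercubes are exactly the graphs of games, and the acyclic ones are exactly the graphs of Markov decision processes. The number of states is at most quadratic in the number of vertices, and must sometimes be exponential in the dimension. With more states the transitions can be deterministic. As an application, consider any finite-memory rule by which each two-action state, told only which action is better, decides whether to improve. On suitable games and from suitable initial memories, the rule never finds a saddle point if it is deterministic, and needs exponential time if it is randomized.

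**Key words.** stochastic games – MDP – perfect information – policy iteration – unique sink orientation

## 1. Introduction

A stochastic game (Shapley [1953]) has *perfect information* if at each state at most one player has a choice. That player *owns* the state, and states without a choice belong to nature. An action $a$ at state $t$ makes player II pay $r(t,a)$ to player I, and the next state is drawn from a distribution $p(t,a)$. Payments are discounted by a factor $\beta<1$. If player I owns every state with a choice, the game is a Markov decision process (MDP). Both players have optimal pure stationary strategies, and the policy improvement method of Howard [1960] and Blackwell [1962] looks for them by asking where a change of action pays.

Raghavan and Syed [2003] recorded the answers to these questions in a directed graph on the pairs of pure stationary strategies. They isolated two properties of this graph, completeness and balance, and called a graph *full* when all its subcubes have both. Fullness explains why their lexicographic algorithm terminates. They noticed that a full graph can contain a strict cycle, and conjectured that the graph of a game cannot. Behind the conjecture lies a broader question: what does the graph of a game satisfy beyond fullness?

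Full graphs without ties are the *unique sink orientations* of Stickney and Watson [1978], Szabó and Welzl [2001] and Gärtner, Morris and Rüst [2008]. The acyclic ones correspond to completely unimodal numberings (Williamson Hoke [1988]), and are the usual setting for analyses such as that of Ludwig [1995].

With one state per coordinate, very few of these graphs come from games. Games lead to P-matrix complementarity problems (see Hansen and Ibsen-Jensen [2013]). These give only $2^{\Theta(n^3)}$ orientations of the $n$-cube (Foniok, Gärtner, Klaus and Sprecher [2014]), out of $n^{\Theta(2^n)}$ (Matoušek [2006]). Klaus [2014] characterized the orientations of games through hidden K-matrices. Combinatorial results on realizability have given necessary conditions or treated special families; see Gärtner, Morris and Rüst [2008], Gao, Gärtner and Lamperski [2020] and Weber and Gärtner [2021]. Similarly, every run of Howard's algorithm with two actions per state is known to be *order-regular* (Hansen [2012]; Hollanders, Gerencsér, Delvenne and Jungers [2014]), and this has been used as a relaxation.

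**A description of our results.** We let a coordinate stand for a *block* of states that use the same action. We require that *every single state* of the block, deviating alone, gains or loses exactly as the graph prescribes. Under this convention the gap between games and abstract hypercubes disappears.

1. A table of preferences, complete or partial, comes from a discounted MDP if and only if its rows can be ranked so that every pair passes one simple test (Theorem 1). In particular, every order-regular matrix becomes a run of Howard's algorithm once its columns are suitably repeated.
2. A graph comes from a discounted game if and only if it is full, and from an MDP if and only if it is full and acyclic (Theorem 2). Ties and any number of actions are allowed. For the $n$-cube, $O(4^n)$ states suffice and order $2^{n/2}/\sqrt n$ states are sometimes necessary (Theorem 3).
3. The same construction gives a result about ordinary games, without blocks. Let each two-action state run a finite automaton that sees only which action is better and switches only to a better one. For some game and initial memories, deterministic automata never reach a saddle point. Randomized automata can need exponentially many rounds, at a discount factor that depends only on the automata (Theorem 4).

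That improvements by both players can cycle goes back at least to Condon [1993], and we do not claim the failure of the conjecture as new. Theorem 2 shows that *every* cycle permitted by fullness occurs. Theorem 4 bears on the question of how much coordination independent learners need, raised for gradient methods by Daskalakis, Foster and Golowich [2020].

The method is to choose the payoffs first and fit the transitions afterwards. There is one state for each pair of rows of the table. Whichever action is taken there, two markers move apart, and this supplies the contraction that a discounted game needs.

## 2. Perfect information games

A *policy* $\sigma$ selects an action at every state, so it is a pair of pure stationary strategies. Let $Q(\sigma)$ be its transition matrix and $\phi_\beta(\sigma)$ its payoff vector. The *test quantity* of action $a$ at state $t$ is

$$\Delta_\sigma(t,a)=r(t,a)+\beta\,p(t,a)\cdot\phi_\beta(\sigma)-\phi_\beta(\sigma)(t). \tag{2.1}$$

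It vanishes for $a=\sigma(t)$. If $\sigma'$ is obtained by changing to $a$ at $t$ alone, then $\phi_\beta(\sigma')-\phi_\beta(\sigma)$ is $\Delta_\sigma(t,a)$ times column $t$ of $(I-\beta Q(\sigma'))^{-1}$. That column is nonnegative and nonzero. So the change is an improvement for player I if $\Delta_\sigma(t,a)>0$, and for player II if $\Delta_\sigma(t,a)<0$.

Fix finite sets $A_1,\dots,A_n$ of integers, each with at least two elements. A *table* consists of a nonempty set $X\subseteq\prod_i A_i$ of *rows* and of signs

$$T(x,i,a)\in\{-1,0,1\},\qquad x\in X,\ 1\le i\le n,\ a\in A_i,$$

with $T(x,i,x_i)=0$.

Suppose that the states of a game that do not belong to nature are divided into nonempty *blocks* $1,\dots,n$, and that each state of block $i$ has action set $A_i$. Let $\hat x$ be the policy that uses $x_i$ throughout block $i$. The game *realizes* $T$ if, for every row $x$, every $i$, every state $t$ of block $i$ and every $a\in A_i$,

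$$\operatorname{sign}\Delta_{\hat x}(t,a)=\begin{cases}T(x,i,a)&\text{if player I owns } t,\\ -T(x,i,a)&\text{if player II owns } t.\end{cases} \tag{2.2}$$

A block may contain states of both players.

Rows $x,y$ are *alike* if $T(x,\cdot,\cdot)=T(y,\cdot,\cdot)$. A coordinate $i$ is a *witness* for the ordered pair $(x,y)$ if

$$\text{every } a\in A_i \text{ has } T(x,i,a)=1 \text{ or } T(y,i,a)=-1. \tag{2.3}$$

Taking $a=y_i$ and $a=x_i$, we see that a witness satisfies

$$x_i\ne y_i,\qquad T(x,i,y_i)=1,\qquad T(y,i,x_i)=-1. \tag{2.4}$$

**Lemma 1.** *If $\phi_\beta(\tau)$ exceeds $\phi_\beta(\sigma)$ in some coordinate, there is a state $t$, not of nature, at which every action $a$ has $\Delta_\sigma(t,a)>0$ or $\Delta_\tau(t,a)<0$.*

*Proof.* Let $t$ maximize $\phi_\beta(\tau)-\phi_\beta(\sigma)$, with maximum $d>0$. By (2.1), $\Delta_\tau(t,a)-\Delta_\sigma(t,a)\le\beta d-d<0$ for all $a$. At a state of nature both test quantities would be zero. □

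We also use a standard rescaling (see Veinott [1969]).

**Lemma 2.** *Let $0<\beta<1$. Suppose we are given rewards $r(t,a)$, nonnegative vectors $c(t,a)$ and weights $w_t>0$ with $c(t,a)\cdot w\le\beta w_t$. Then for each policy $\sigma$ the equations $v_t=r(t,\sigma(t))+c(t,\sigma(t))\cdot v$ have a unique solution. There is a $\beta$-discounted game, with one added absorbing state, in which $\sigma$ has payoffs $v_t/w_t$ and test quantities $(r(t,a)+c(t,a)\cdot v-v_t)/w_t$.*

*Proof.* Use rewards $r(t,a)/w_t$, and move from $t$ to $u$ with probability $c(t,a)_u w_u/(\beta w_t)$. Send the remaining probability to an absorbing state with reward zero. The payoff equations of this game are the given equations divided by $w_t$. □

## 3. Construction

A *ranking* of a table is a function $\rho:X\to\mathbb R$ such that rows of equal rank are alike, and $(x,y)$ has a witness whenever $\rho(x)<\rho(y)$.

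**Theorem 1.** *For a table $T$ the following are equivalent.*

*(a) $T$ is realized by a discounted MDP.*

*(b) $T$ has a ranking.*

*(c) $T$ is realized by a discounted MDP with deterministic transitions.*

*If $\rho$ is a ranking with $L$ distinct values, then in (a) one can take any $\beta\in[1-\frac1{4L},1)$ and $\binom L2+n+1$ states, one of which has payoff $\rho(x)$ under $\hat x$ for every row $x$.*

*Proof.* Clearly (c) implies (a). Assume (a). Choose a positive vector $\lambda$ whose inner products with the distinct vectors among the $\phi_\beta(\hat x)$ are distinct, and put $\rho(x)=\lambda\cdot\phi_\beta(\hat x)$. Rows of equal rank have equal payoff vectors, so they are alike. If $\rho(x)<\rho(y)$, Lemma 1 gives a witness. This proves (b).

Now assume (b). Number the values of $\rho$ increasingly and call the numbers $1,\dots,L$ *levels*. We regard $\rho$ and $T(\cdot,i,a)$ as functions of the level. For a function $f$ of the level, write $f'(g)=f(g+1)-f(g)$ for $1\le g<L$. Let $e_j$ be the indicator of level $j$.

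For each pair of levels $j<k$ fix a witness $i(j,k)$. For $a\in A_i$, where $i=i(j,k)$, put

$$T_a=T(\cdot,i,a),\qquad p_a=\max(T_a(j),0),\qquad q_a=\max(-T_a(k),0).$$

By (2.3), $p_a+q_a\ge1$. Moreover, for all $h,\varepsilon>0$,

$$h(p_ae_j-q_ae_k)+\varepsilon T_a\ \text{ has the sign of } T_a \text{ at every level.} \tag{3.5}$$

In both constructions below we attach to each state $t$ a function $F_t$ of the level. We then choose rewards and transitions so that, for each action $a$, reward plus discounted continuation minus $F_t$ has the prescribed sign at every level. At states of nature it will be zero. Since $T(x,i,x_i)=0$, the values $F_t$ at the level of $x$ then solve the payoff equations of $\hat x$. They are therefore its payoffs, and (2.2) follows.

*Construction with chance moves.* For $0\le g\le L$ let $H_g$ be the indicator of the levels greater than $g$. Thus $H_0=1$, $H_L=0$ and $e_j=H_{j-1}-H_j$. Put $f_{j,k}=H_j+H_{k-1}$.

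For $1\le j<k\le L$ create a state $t=(j,k)$ in block $i(j,k)$, with function $f_t=f_{j,k}$ and weight $w_t=2L-(k-j)$. The weights lie between $L+1$ and $W=2L-1$. The basic identity is

$$f_{j,k}+p_ae_j-q_ae_k=f_{j-p_a,\,k+q_a}. \tag{3.6}$$

So every action moves the markers $j$ and $k$ apart. When a marker leaves the range $1,\dots,L$, we use

$$f_{0,k}=1+\tfrac12f_{k-1,k},\qquad f_{j,L+1}=\tfrac12f_{j,j+1},\qquad f_{0,L+1}=1.$$

Hence the right side of (3.6) is a constant plus $\kappa f_u$, for some state $u$ and some $\kappa\in\{1,\frac12,0\}$. In each case

$$\delta:=w_t-\kappa w_u\ge1.$$

Add one *spare* state to each block $i$, with $f_t=0$ and $w_t=1$. For its actions put $T_a=T(\cdot,i,a)$, $p_a=q_a=\kappa=0$ and $\delta=1$.

Identity (3.6) gives strict signs only at levels $j$ and $k$, so we perturb it. Let $D=\rho(L)-\rho(1)$ and $\eta=1/(3L(D+1))$. Choose $\varepsilon>0$ with $4\varepsilon\le\eta\rho'(g)$ for all $g$. Define

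$$F_t=f_t+\eta w_t\rho,\qquad G_{t,a}=F_t+p_ae_j-q_ae_k+\varepsilon T_a.$$

By (3.5), $G_{t,a}-F_t$ has the prescribed signs. It remains to write $G_{t,a}$ as a reward plus a nonnegative combination of the functions $F$, to which Lemma 2 applies.

We have $G_{t,a}=\text{const}+\kappa F_u+R$, where $R=\eta\delta\rho+\varepsilon T_a$. The choice of $\varepsilon$ gives

$$\tfrac12\eta\delta\rho'(g)\le R'(g)\le\tfrac32\eta\delta\rho'(g). \tag{3.7}$$

Put

$$C=\frac{R(L)-R(1)}{2+\eta WD},\qquad c_g=\frac{R'(g)-\eta WC\rho'(g)}2\quad(1\le g<L).$$

Then $\sum_g c_g=C$. The upper bound in (3.7) gives $WC\le\frac32L\eta\delta D\le\delta/2$, and the lower bound then gives $c_g\ge0$.

Since $F_{(g,g+1)}=2H_g+\eta W\rho$, the function $\sum_g c_gF_{(g,g+1)}$ has increment $2c_g+\eta WC\rho'(g)=R'(g)$ at $g$. It therefore differs from $R$ by a constant, and

$$G_{t,a}=r(t,a)+\kappa F_u+\sum_g c_gF_{(g,g+1)}$$

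for a suitable number $r(t,a)$. The weighted sum of the coefficients is

$$\kappa w_u+WC\le w_t-\tfrac12\le\Big(1-\frac1{4L}\Big)w_t.$$

Lemma 2 now gives an MDP that realizes $T$. Its payoff at a spare state is $\eta\rho$, and dividing all rewards by $\eta$ makes this $\rho$. This proves (a) and the last assertion.

*Construction without chance moves.* Here the perturbations cannot be averaged away, so we store them in the state. Put

$$h=40L^2,\qquad B=8Lh,\qquad K=64L^3,\qquad\beta=2^{-1/K}.$$

A state is a pair $(f,\nu)$, where $0\le\nu<K$ and $f$ is an integer-valued function of the level with $f(1)=0$. Its attached function is $\beta^{-\nu}f$. We read $(f,K)$ as $(2f,0)$, which has the same attached function. Call $(f,0)$ *initial* if $B\le f'(g)\le3B$ for all $g$. We use the initial states and all states reachable from them under the following rules.

Let $u_g=\max(f'(g)-B,0)$ for $1\le g<L$, and $u_0=u_L=0$. If all $u_g<B/2$, the state belongs to nature, and we put $\tilde f=f$. Otherwise some $u_g\ge4Lh$, so there are levels $j\le g<k$ with

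$$u_j-u_{j-1}\ge4h,\qquad u_{k-1}-u_k\ge4h. \tag{3.8}$$

Place the state in block $i(j,k)$, and for action $a$ put

$$\tilde f=f+h(p_ae_j-q_ae_k)+T_a.$$

In both cases the action pays $\beta^{-\nu}\tilde f(1)$ and leads to $(\tilde f-\tilde f(1),\nu+1)$. Reward plus discounted continuation equals $\beta^{-\nu}\tilde f$, so the signs are correct by (3.5).

To prove that there are finitely many states, we show that $K$ steps from an initial state always end at an initial state. Let $\Psi=\sum_g u_g^2$. At the start $\Psi\le4LB^2=4Kh^2$.

Adding $he_j$ transfers $h$ from increment $j$ to increment $j-1$, or discards it if $j=1$. Subtracting $he_k$ transfers $h$ from increment $k-1$ to increment $k$, or discards it if $k=L$. At least one transfer takes place. By (3.8) the first one lowers $\Psi$ by at least $2h\cdot4h-2h^2=6h^2$. If there is a second, its difference in (3.8) is still at least $3h$, so it lowers $\Psi$ further. Adding $T_a$ changes each $u_g$ by at most 2. While $\Psi\le4LB^2$, this raises $\Psi$ by at most

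$$4\sqrt{L\Psi}+4L\le8LB+4L\le2h^2.$$

So every step from a state not of nature lowers $\Psi$ by at least $4h^2$. Once a state of nature is reached, $f$ stays fixed for the rest of the $K$ steps. In either case all increments are below $3B/2$ after $K$ steps.

A transfer never lowers an increment below $B$, so $\min(f'(g),B)$ falls by at most 2 per step. The increments thus remain at least $B-2K\ge B/2$. After doubling they lie in $[B,3B]$, as required.

Finally, to make every block nonempty, let $f_0(\ell)=2B(\ell-1)$ and add to block $i$ a state with attached function $\beta f_0$. With $T_a=T(\cdot,i,a)$, its action $a$ pays $\beta T_a(1)$ and leads to the initial state $(f_0+T_a-T_a(1),0)$. This proves (c). □

*Remark 1.* Condition (b) can be checked in time polynomial in the size of the table. Merge rows that are alike, and draw an arc from $y$ to $x\ne y$ whenever $(x,y)$ has no witness. A ranking exists exactly when this digraph is acyclic. In this form the theorem resembles that of Afriat [1967] on revealed preference.

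With two actions per state, Howard's algorithm switches at all states where the other action has a positive test quantity. A 0–1 matrix with rows $x^1,\dots,x^L$ is *order-regular* if, with $x^{L+1}=x^L$, for all $j<k\le L$ there is a column $i$ such that

$$x^j_i\ne x^{j+1}_i=x^k_i=x^{k+1}_i. \tag{3.9}$$

**Corollary 1.** *A 0–1 matrix is order-regular if and only if, after some columns are repeated, it is a complete run of Howard's algorithm on the two-action states of a discounted MDP whose other states belong to nature.*

*Proof.* Payoffs increase along a run, so Lemma 1 gives (3.9). This is the known direction. Conversely, give the action not used by $x^j$ in column $i$ the sign $1$ if $x^{j+1}_i\ne x^j_i$, and $-1$ otherwise. Then (3.9) says that $i$ is a witness for $(x^j,x^k)$. Apply Theorem 1 with $\rho(x^j)=j$. □

## 4. Hypercubes

Two points of $\prod_iA_i$ are *neighbors* if they differ in one coordinate. A *graph* is a table with $X=\prod_iA_i$ such that $T(x,i,y_i)=-T(y,i,x_i)$ for neighbors differing in coordinate $i$. Its rows are called vertices.

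The step from $x$ to such a neighbor $y$ is *strict* if $T(x,i,y_i)=1$ and a *tie* if this sign is 0. A path made of strict steps and ties is *increasing*. The graph is *acyclic* if no closed increasing path contains a strict step.

We restate the definitions of Raghavan and Syed in this notation. A *subcube* is a product of nonempty sets $D_i\subseteq A_i$. Within it, $x$ is a *max* in dimension $i$ if $T(x,i,a)\le0$ for all $a\in D_i$, and a *min* if $T(x,i,a)\ge0$ for all $a\in D_i$. A *configuration* prescribes max or min in each dimension. A *top* is a vertex that is a max in every dimension. The graph is *full* if every subcube has the following properties.

- *Completeness.* Every configuration occurs at some vertex.
- *Balance.* (B1) If two vertices share a configuration, all steps in the smallest subcube containing them are ties. (B2) Tied neighbors are maxes in the same dimensions and mins in the same dimensions.

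The next lemma reduces fullness to a condition on pairs. For two actions and no ties it is the criterion of Szabó and Welzl [2001].

**Lemma 3.** *A graph is full if and only if, for all vertices $x$ and $y$, either they are alike or one of $(x,y)$ and $(y,x)$ has a witness.*

*Proof.* Let $Z_i(x)=\{a:T(x,i,a)=0\}$. Let $T^*$ be obtained from $T$ by replacing each zero $T(x,i,a)$ with the sign of $a-x_i$. It is a graph without ties. In a given subcube, let $d_i(x)$ count the $a\in D_i$ with $T^*(x,i,a)=-1$, and call $(d_1(x),\dots,d_n(x))$ the *index* of $x$.

Assume first that the graph is full.

*Step 1: tied neighbors are alike.* Let $x,y$ be tied in coordinate $i$, and let $a\in A_j$. Apply (B2) to the smallest subcube that contains $x$ and $y$ and has $a\in D_j$. Whether or not $j=i$, the action $a$ is the only one in $D_j$ that can have a nonzero sign at $x$ or $y$. Hence $T(x,j,a)=T(y,j,a)$. It follows that the vertices alike to $x$ are exactly those of $\prod_iZ_i(x)$.

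*Step 2: every subcube has exactly one top for $T^*$.* By completeness it has a top $x$ for $T$. By (B1) and Step 1, its tops for $T$ form the product of the sets $Z_i(x)\cap D_i$. A top for $T^*$ is a top for $T$, and the only one is the coordinatewise largest point of that product.

*Step 3: in every subcube, distinct vertices have distinct indices.* This is a theorem of Gärtner, Morris and Rüst [2008]; we include the short count. The vertex $x$ is the $T^*$-top of exactly $\prod_i\binom{d_i(x)}{k_i}$ smaller subcubes with sides of sizes $k_i+1$. By Step 2,

$$\sum_x\prod_i\binom{d_i(x)}{k_i}=\prod_i\binom{|D_i|}{k_i+1}=\sum_d\prod_i\binom{d_i}{k_i},$$

where $d$ and $k$ range over $\prod_i\{0,\dots,|D_i|-1\}$. The matrix with entries $\prod_i\binom{d_i}{k_i}$ is triangular with unit diagonal. So each $d$ is the index of exactly one vertex.

*Step 4.* Suppose that neither $(x,y)$ nor $(y,x)$ has a witness. For each $i$ we choose $x'_i\in Z_i(x)$, $y'_i\in Z_i(y)$ and a set $D_i$ containing both. If $Z_i(x)$ and $Z_i(y)$ meet, let $D_i$ consist of one common element.

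Otherwise, give each action $a$ the type $(T(x,i,a),T(y,i,a))$. Call the types $(0,1),(-1,0),(-1,1)$ the *first kind* and their negatives the *second kind*. Since $i$ is a witness in neither order, both kinds occur. Every element of $Z_i(x)\cup Z_i(y)$ is of one of the two kinds.

If $x'_i$ and $y'_i$ can be chosen of different kinds, let $D_i=\{x'_i,y'_i\}$. Up to a common sign their types are $(0,1),(1,0)$. If not, all of $Z_i(x)\cup Z_i(y)$ is of one kind. Choose $x'_i,y'_i$ freely and add to them an action of the other kind. Up to a common sign the three types are $(0,1),(-1,0),(1,-1)$.

By Step 1, $x'$ is alike to $x$ and $y'$ to $y$. In each $D_i$ these two vertices have equally many signs $-1$, and no zeros except at their own actions. So they have the same index in $\prod_iD_i$. By Step 3, $x'=y'$, and $x,y$ are alike.

For the converse, assume the condition on pairs and fix a subcube. By (2.4), tied neighbors have no witness, so they are alike. This gives (B2).

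If $i$ is a witness for $(x,y)$, then $x$ is not a max and $y$ is not a min in dimension $i$. So two vertices that share a configuration are alike. The subcube they span then lies in $\prod_iZ_i(x)$, all of whose vertices are alike and all of whose steps are ties. This gives (B1).

Finally, $d_i(x)<d_i(y)$ if $i$ is a witness for $(x,y)$, and also if $x,y$ are alike and $x_i<y_i$. So the index is injective, and by counting it takes every possible value. The indices with each $d_i\in\{0,|D_i|-1\}$ supply all configurations. □

If a graph has no ties and every subcube has a unique top, Steps 3 and 4 apply directly. Thus the full graphs without ties are precisely the unique sink orientations.

**Lemma 4.** *Let the graph be full.*

*(a) If $T(x,i,z_i)\le0$ for all $i$, there is an increasing path from $z$ to $x$. If $T(x,i,z_i)=-1$ whenever $z_i\ne x_i$, all its steps can be taken strict.*

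*(b) If $(x,y)$ has no witness, there is an increasing path from $y$ to $x$.*

*Proof.* Part (a) is essentially Lemma 7 of Raghavan and Syed. Let $z\ne x$. By (2.4), $(x,z)$ has no witness. So either $z$ and $x$ are alike, or $(z,x)$ has a witness. Accordingly there is a tie or a strict step from $z$ toward $x$, and the stronger hypothesis excludes the first case. Now use induction on the distance.

For (b), choose for each $i$ an action $z_i$ with $T(x,i,z_i)\le0\le T(y,i,z_i)$. By (a) there is an increasing path from $z$ to $x$. The graph $-T$ is also full. Applying (a) to it and reversing the path, we get an increasing path of $T$ from $y$ to $z$. □

## 5. The converse connection

**Theorem 2.** *Let $T$ be a graph with $n$ coordinates and $V$ vertices.*

*(a) $T$ is realized, with blocks, by a discounted game of perfect information if and only if it is full.*

*(b) $T$ is realized, with blocks, by a discounted MDP if and only if it is full and acyclic.*

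*In both cases $\binom V2+2n+1$ states suffice, with $\beta=1-\frac1{4V}$. With more states and a suitable $\beta<1$, the transitions can be deterministic.*

*Proof.* (a) Suppose that a game realizes $T$. If $\hat x$ and $\hat y$ have the same payoff vector, then $x,y$ are alike. Otherwise we may assume that $\phi_\beta(\hat y)$ exceeds $\phi_\beta(\hat x)$ somewhere. Let the state given by Lemma 1 lie in block $i$. Then $i$ is a witness for $(x,y)$ if player I owns that state, and for $(y,x)$ if player II does. By Lemma 3, $T$ is full.

Conversely, let $T$ be full. Form a table with two coordinates $i^+$ and $i^-$ for each $i$. The row of $x$ uses action $x_i$ in both, with signs $T(x,i,\cdot)$ in $i^+$ and $-T(x,i,\cdot)$ in $i^-$.

If $i$ is a witness for $(x,y)$ in $T$, then $i^+$ is a witness for $(x,y)$ and $i^-$ is a witness for $(y,x)$. By Lemma 3, rows that are not alike now have witnesses in both orders. Hence any numbering of the classes of alike rows is a ranking.

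Take an MDP given by Theorem 1. Hand the states of the blocks $i^-$ to player II, and merge $i^+$ with $i^-$. Test quantities do not depend on ownership, so this game realizes $T$.

(b) If an MDP realizes $T$, then $T$ is full by (a) and has a ranking by Theorem 1. By (2.4), a ranking is constant across ties and increases across strict steps. So $T$ is acyclic.

Conversely, let $T$ be full and acyclic. Two vertices can be reached from each other by increasing paths exactly when they are joined by ties, that is, when they are alike. So reachability is a partial order on the classes of alike vertices. Let $\rho$ number the classes in a linear extension of this order. If $\rho(x)<\rho(y)$, there is no increasing path from $y$ to $x$, and by Lemma 4(b) the pair $(x,y)$ has a witness. Thus $\rho$ is a ranking, and Theorem 1 applies. □

An injective function on $\prod_iA_i$ is *completely unimodal* if it has exactly one local maximum on every subcube. Its graph is full and acyclic, and the last paragraph shows that the function is itself a ranking. This gives the following.

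**Corollary 2.** *For every completely unimodal function $\rho$ there is a discounted MDP with blocks in which $\hat x$ has payoff exactly $\rho(x)$ from a fixed state. Changing $\hat x$ to action $a$ at any one state of block $i$ is an improvement if and only if changing $x_i$ to $a$ increases $\rho$.*

*Remark 2.* The strict paths of $T$ also appear in the ordinary graph of the game, which has one state per coordinate and is full. If the step from $x$ to $y$ is strict in coordinate $i$, then at $\hat y$ every state of block $i$ loses by returning to $x_i$. By Lemma 4(a), strict improvements at single states lead from $\hat x$ to $\hat y$. So every strict cycle of a full graph is traced by a strict improvement cycle of a game.

The blocks cannot in general be small.

**Theorem 3.** *There is a constant $c>0$ such that for every $n$ some acyclic unique sink orientation of $\{0,1\}^n$ is realized by no discounted game with fewer than $c\,2^{n/2}/\sqrt n$ states.*

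*Proof.* Let the better action in coordinate $i$ be an arbitrary function of $x_1,\dots,x_{i-1}$. This gives $2^{2^n-1}$ graphs. Each subcube has one top, found by fixing the coordinates in order. There is no cycle, because the first coordinate that changes along it could change in only one direction.

Suppose that all these graphs are realized with $N\le2^n$ states, adding idle states if necessary. Blocks and owners can be assigned in at most $(2n+1)^N$ ways. The rewards and the entries of the vectors $\beta p(t,a)$ make at most $m=2N(N+1)$ variables. Since $\det(I-\beta Q(\sigma))>0$, Cramer's rule shows that the graph is determined by the signs of $k=n2^n$ polynomials of degree at most $d=N+1$.

By Warren [1968], $k$ polynomials of degree at most $d$ in $m$ variables have at most $(4edk)^m$ sign patterns without zeros. Taking logarithms gives $2^n-1=O(N^2n)$. □

## 6. Local improvement rules

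The algorithm of Raghavan and Syed avoids cycles through a global order of priority among the states. We now show that this cannot be replaced by finite automata acting separately. All games in this section have at most two actions, 0 and 1, per state.

A *local rule* gives each player a finite set of memories, each labeled by an action, and three transition matrices on that set. The matrices belong to the signals "0 is better", "1 is better" and "tie". A transition may change the label only if the signal says that the other action is better.

Each two-action state runs an independent copy of its owner's automaton. In each round the labels form a policy. Each state is told which action has the better test quantity for its owner, and all memories are updated. The rule is *deterministic* if its matrices have entries 0 and 1.

Examples are switching at once, switching with a probability that depends on the player, and switching after ten consecutive unfavorable signals. On an MDP the first is Howard's algorithm, which needs only polynomially many rounds when $\beta$ is fixed (Ye [2011]).

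**Theorem 4.** *For every local rule there are $\beta<1$ and $c>0$ with the following property. For infinitely many $s$ there are a $\beta$-discounted game with $s$ states and an assignment of initial memories such that, with probability at least $1-e^{-cs}$, no saddle point is played in the first $e^{cs}$ rounds. If the rule is deterministic, there are a game and initial memories for which no saddle point is ever played.*

*Proof.* Suppose that from some memory the label can never change under the constant signal that the other action is better. Then a game with one two-action state, padded with states of nature, proves the theorem. So we may assume that there is an $m$ such that, from every memory, this signal changes the label within $m$ rounds with positive probability.

*Step 1: a periodic input.* Fix a player. Give this player's automaton the signal "1 is better" for $3m$ rounds, then "0 is better" for $m$ rounds, and repeat. Start it in a stationary distribution of the transition matrix of one period. The probability $y(\tau)$ of label 1 in round $\tau$ then has period $4m$.

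Our assumption gives $y(0)=y(4m)<1$, and hence $y(m)>y(0)$. Also, $y$ is nondecreasing on $0,\dots,3m$. Move the origin of time to a round $\tau_0<m$ with $y(\tau_0)<y(\tau_0+1)$. We can then choose a threshold $\theta$, different from all values of $y$, such that

$$y(0)<\theta<y(\tau)\quad(1\le\tau\le2m), \tag{6.10}$$

and the signal in rounds $0,\dots,2m$ is "1 is better". Let $b(\tau)=1$ if $y(\tau)>\theta$ and $b(\tau)=0$ otherwise. Do this for both players, and choose $\gamma>0$ so that always $|y(\tau)-\theta|\ge2\gamma$.

*Step 2: a table.* Take one row for each $\tau$ modulo $4m$, and one coordinate $(\pi,u)$ for each player $\pi$ and each $u$ modulo $4m$. In row $\tau$ this coordinate uses the action $b(\tau-u)$ of player $\pi$. For $\pi=\mathrm I$, the unused action has sign $1$ if the signal of round $\tau-u$ favors it, and $-1$ otherwise. For $\pi=\mathrm{II}$ these signs are reversed.

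By (6.10), for $1\le d\le2m$ the coordinate $(\mathrm I,u)$ is a witness for the rows $(u,u+d)$, and $(\mathrm{II},u)$ is a witness for $(u+d,u)$. So the $4m$ rows are distinct and every ordered pair of them has a witness.

Apply Theorem 1 and give block $(\pi,u)$ to player $\pi$. We get a game $\Gamma_0$, with discount factor $\beta_0$, in which the policy of row $\tau$ produces exactly the prescribed signals. By continuity there is a $\zeta>0$ such that this remains true if each state randomizes, using its prescribed action with probability at least $1-\zeta$.

*Step 3: rounding inside the game.* Replace each two-action state $t$ of $\Gamma_0$ by an entry, two exits, and $k$ *stages* of $N$ states each. The stages belong to the owner of $t$, and the entry and exits to nature. Transitions into $t$ now lead to its entry. Exit $a$ carries the reward and the discounted transition of action $a$ at $t$. For the moment, all other moves are undiscounted and have reward zero.

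The entry leads to exit 0 with probability $\kappa$ and to stage 1 otherwise, where

$$\frac\kappa{1-\kappa}=\Big(\frac{1+\theta}2\Big)^k.$$

A stage is always entered at a uniformly random state. There, action 1 proceeds to the next stage, or to exit 1 after the last stage. Action 0 proceeds with probability $\frac12$ and otherwise returns to the entry.

Let $z_j$ be the fraction of stage $j$ that uses action 1. The probability $\xi$ that play starting at the entry leaves by exit 1 satisfies

$$\frac\xi{1-\xi}=\prod_{j=1}^k\frac{1+z_j}{1+\theta}. \tag{6.11}$$

The payoffs at the entries are those of $\Gamma_0$ when each state uses action 1 with its probability $\xi$. If $v_0,v_1$ are the payoffs at the exits, the test quantity of action 1 at stage $j$ minus that of action 0 is

$$\tfrac12(1-\xi)(v_1-v_0)\prod_{l>j}\frac{1+z_l}2.$$

So all these states receive the signal that $t$ receives in $\Gamma_0$.

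By (6.11), we can fix $k$ so that $\xi$ is within $\zeta$ of $b(\tau-u)$ whenever all $z_j$ are within $\gamma$ of $y(\tau-u)$. Call round $\tau$ *regular* if this closeness holds for every stage of every block $(\pi,u)$. In a regular round all signals are as prescribed. The policy is then not a saddle point, since in block $(\mathrm I,\tau)$ action 1 is better and yet $z_j<\theta<1$.

Read $1-\beta_0$ as a stopping probability, and let $w$ be the vector of largest expected numbers of moves before stopping. Each visit to an entry leads to exit 0 with probability $\kappa$, so $w$ has an upper bound $W$ independent of $N$. Every move from a state $t'$ has expected continuation weight at most $w_{t'}-1$. Lemma 2 therefore gives a game with the same signals and with discount factor $\beta=1-1/W$. It has $s=\Theta(N)$ states.

*Step 4: the run.* Draw the initial memories independently from the periodic distributions of Step 1, shifted by $u$ in block $(\pi,u)$. Up to the first irregular round, the process coincides with one in which all automata receive their prescribed signals and are therefore independent.

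In that process Hoeffding's inequality bounds by $2e^{-2\gamma^2N}$ the probability that a given stage deviates by more than $\gamma$ in a given round. The number of stages does not depend on $N$. For small $c$ and large $N$, a union bound shows that the first $e^{cs}$ rounds are regular with probability at least $1-e^{-cs}$. Some fixed assignment of initial memories does at least as well.

If the rule is deterministic, take the stationary distributions in Step 1 to be uniform on cycles of the period maps. Let $N$ be a common multiple of the two cycle lengths, and assign the initial memories in exact proportions. Then $z_j=y(\tau-u)$ in every round, and every round is regular. □

*Remark 3.* We choose the initial memories, so the theorem does not cover rules that depend on synchronized clocks. The discount factor depends on the rule but not on $s$.

## 7. An example

Here is the method of Theorem 1 for three levels, with numbers chosen for easy checking. The rows are $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. States 1, 2 and 3 serve as witnesses for the pairs of levels $(1,2)$, $(2,3)$ and $(1,3)$. We first prescribe their payoffs on the three rows:

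$$F_1=(0,9,10),\qquad F_2=(0,1,10),\qquad F_3=(0,6,12).$$

These are close to multiples of $f_{1,2}$, $f_{2,3}$ and $f_{1,3}$. Then we fit the actions. We take $\beta=11/12$, and unused probability goes to an absorbing state with reward zero.

| State | Action | Reward | Next state | $\beta\times$ probability | Reward plus continuation |
|---|---|---|---|---|---|
| 1 | 0 | 8 | 3 | 1/6 | (8, 9, 10) |
| 1 | 1 | 0 | 3 | 11/12 | (0, 11/2, 11) |
| 2 | 0 | 0 | 3 | 5/6 | (0, 5, 10) |
| 2 | 1 | 1 | – | 0 | (1, 1, 1) |
| 3 | 0 | 0 | 1 | 2/3 | (0, 6, 20/3) |
| 3 | 1 | 4 | 2 | 4/5 | (4, 24/5, 12) |

In each row, the action used at state $t$ reproduces $F_t$. Give states 1 and 2 to player I and state 3 to player II. Making all improvements at once then leads from each row to the next, and from the third back to the first.

## 8. An open question

Theorem 2 turns the question whether a full graph comes from a game into a quantitative one. Let $s(T)$ be the least number of states of a game that realizes $T$. On the $n$-cube its largest value lies between constant multiples of $2^{n/2}/\sqrt n$ and $4^n$.

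**Question.** Which explicit families of full graphs have $s(T)$ polynomial in $n$? Is there an explicit family that provably needs exponentially many states?

**Complexity issues.** Our realizations of whole cubes have exponentially many states. So Theorem 2 gives no lower bound on running time in terms of the number of states, and it is consistent with fast numerical algorithms such as that of Ibsen-Jensen [2026]. It does show that any bound for Howard's algorithm better than the one allowed by order-regularity must count repeated columns separately. In the other direction, MDP realizations of polynomial size for the cubes of Schurr and Szabó [2005] would carry over their exponential lower bound directly. We also do not know whether the deterministic construction can be made polynomial in the number of rows.
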